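# Fast Mixing for Discrete Point Processes under a One-Sided Hessian Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gibbs sampler for distributions $\mu(S)\propto\exp(\beta f(S))$ over the subsets of an $n$-element set, when only the largest eigenvalue $\lambda(f)$ of the discrete Hessian of $f$ is controlled. For quadratic set functions, that is, Ising models with arbitrary external fields, we show that there is a computational threshold at $\beta\lambda(f)=\Theta(1/\log n)$. Below $c_0/\log n$ the Gibbs sampler mixes in $O(\log n)$ sweeps, although the Hessian of $\beta f$ may have negative eigenvalues of order $n/\log n$. At $c_1/\log n$, for any $c_1>4\pi^2$, the sampler can take $\exp(n^{\Omega(1)})$ sweeps and the partition function is NP-hard to approximate, even for submodular $f$. For general submodular functions the threshold is polynomially small. The positive result follows from a size-free condition on the Gaussian width of the repulsive part of the interaction, and it holds for positive semidefinite pair interactions over arbitrary finite alphabets.

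**Keywords:** Discrete point processes, Gibbs sampler, Hessian of set functions, Ising models, Gaussian width, computational threshold

## 1. Introduction

A set function $f:2^V\to\mathbb R$ on $V=\{1,\dots,n\}$ and a parameter $\beta>0$ define the discrete point process
$$\mu(S)=\frac1Z\exp(\beta f(S)),\qquad S\subseteq V.$$
When $f$ is submodular the elements repel each other, which makes $\mu$ a natural model of diversity (Djolonga and Krause, 2014). Rebeschini and Karbasi (2015) asked what diminishing returns contributes to inference in these models. They identified the discrete Hessian $\Delta_j\Delta_if$ as the quantity to control, and proved that the Gibbs sampler is fast mixing when its absolute row sums are small.

Their condition ignores the sign of the curvature. In continuous space the sign is decisive: Langevin dynamics for a density $e^{f}$ converges quickly under a suitable upper bound on the eigenvalues of $\nabla^2f$, and very negative eigenvalues do no harm (Bakry and Émery, 1985). Models of diversity have exactly this shape. Their Hessian is typically minus a similarity kernel, up to the diagonal, so it has a small top eigenvalue and very large negative ones. In this paper we determine to what extent the top eigenvalue alone governs sampling.

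Most later work has replaced row sums by two-sided spectral conditions. Eldan, Koehler and Zeitouni (2022) and Anari et al. (2022) proved fast mixing for Ising models whose spectrum lies in an interval of length less than one. Galanis, Kalavasis and Kandiros (2024) proved hardness beyond that length. Anari et al. (2024) treated general functions whose Hessian has small operator norm. Koehler, Lee and Risteski (2022) allow negative outlying eigenvalues at a cost exponential in their total size, and Anari, Koehler and Vuong (2024) allow one arbitrarily negative direction, the constant vector. Closest to our work are the one-sided criteria of Chen et al. (2025) and of Guo, Spielman and Zhang (2026). These bound the top eigenvalue of an auxiliary matrix built from the interactions, rather than that of the Hessian itself. Remark 8 shows that the distinction matters.

Let $\lambda(f)$ be the largest eigenvalue of the Hessian. In Section 2 we state our main result, Theorem 1: for quadratic $f$, the condition
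$$\beta\lambda(f)\le \frac{c_0}{\log n}$$
implies mixing in $O(\log n)$ sweeps, and the problem becomes NP-hard if $c_0$ is replaced by a larger constant. Theorem 2 shows that no such logarithmic condition suffices for general submodular functions. In Section 3 we give the size-free condition behind the positive result. In Section 4 we apply it to graph cuts, decomposable functions and repulsive particle systems. Proofs are in Appendices A, B and C.

The logarithm comes from integrality. Summing a Gaussian of curvature $c$ over the integers leaves a periodic term of relative size $e^{-2\pi^2/c}$, and polynomially many such terms can add up to a bottleneck once $c$ is a large multiple of $1/\log n$. The same effect localizes the discrete Gaussian model (Göpfert and Mack, 1982). The same scale is sufficient for sampling Gaussians on a full lattice (Klein, 2000; Gentry, Peikert and Vaikuntanathan, 2008). Those samplers use the translation invariance of the lattice, which the hypercube lacks.

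**Notation.** We assume $n\ge2$ and identify sets with vectors $x\in\{0,1\}^n$. Let $\Delta_if(S):=f(S\cup\{i\})-f(S)$. The Hessian $H(S)$ has zero diagonal and entries $H(S)_{ij}:=\Delta_j\Delta_if(S\setminus\{i,j\})$. We set
$$\lambda(f):=\max_{S\subseteq V}\lambda_{\max}(H(S))\ge0 .$$
The function $f$ is *quadratic* if $H=H(S)$ does not depend on $S$, and *submodular* if every $H(S)$ has nonpositive entries. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\operatorname{Ent}F:=\mathbf E[F\log F]-\mathbf EF\log\mathbf EF$. The letter $C$ denotes positive universal constants that may change from line to line.

## 2. The threshold for the top eigenvalue of the Hessian

Let $T^{[i]}$ be the kernel that resamples coordinate $i$ from its conditional law under $\mu$. One *sweep* of the random scan Gibbs sampler is $T_r:=(\frac1n\sum_iT^{[i]})^n$. Let $\tau(\varepsilon)$ be the least number of sweeps after which the chain is within total variation distance $\varepsilon$ of $\mu$, from every initial state.

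**Theorem 1 (Threshold for quadratic set functions).**

1. *There is a universal constant $c_0>0$ such that, if $f$ is quadratic and $\beta\lambda(f)\le c_0/\log n$, then for all $\varepsilon\in(0,1)$,*
$$\tau(\varepsilon)\le\lceil\log(2n/\varepsilon)\rceil+\lceil2\log(10n^2/\varepsilon^2)\rceil .$$
2. *For every $c_1>4\pi^2$ there is $\zeta>0$ with the following property. Let $\beta=1$, and consider the submodular quadratic functions with $\lambda(f)\le c_1/\log n$. On this class it is NP-hard to approximate $Z$ within a factor $\exp(n^\zeta)$. For infinitely many $n$, the class contains a function with $\tau(1/4)\ge\exp(n^\zeta)$.*

Part 1 makes no assumption on the modular part of $f$, on the signs of the entries of $H$, or on the rest of its spectrum. The restriction to quadratic functions cannot be dropped.

**Theorem 2 (General set functions).** *Let $\beta=1$. For infinitely many $n$ there is a submodular function $f$ with $\lambda(f)\le n^{-1/100}$ and $\tau(1/4)\ge\exp(n^{1/100})$. It is a sum of concave functions of nonnegative modular functions.*

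**Remark 3 (On sharpness).** Looking at $2\times2$ submatrices gives $|H(S)_{ij}|\le\lambda(f)$. Hence $\beta\lambda(f)\le1/n$ implies Dobrushin's condition for every set function. The fast mixing threshold for $\beta\lambda(f)$ is therefore $n^{-\Theta(1)}$ in general and $\Theta(1/\log n)$ for quadratic functions. We do not determine the exponent in the first case or the constant in the second, and the $c_0$ given by our proof is small.

**Remark 4 (On probabilistic inference).** Conditioning on some coordinates replaces $H$ by a principal submatrix, so it preserves the hypothesis of part 1. By the reduction of Jerrum, Valiant and Vazirani (1986), $Z$ then has a fully polynomial randomized approximation scheme. Unless $\mathrm{NP}=\mathrm{RP}$, Theorem 1 thus locates the threshold for all efficient algorithms, up to a constant factor.

## 3. Condition for fast mixing and Gaussian width

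For a positive semidefinite $m\times m$ matrix $A$, define
$$a(A):=\max_iA_{ii},\qquad w(A):=\mathbf E\max_i|g_i|,\quad g\sim N(0,A).$$
The Gaussian width $w(A)$ satisfies the standard bounds
$$\sqrt{2a(A)/\pi}\le w(A)\le\sqrt{2a(A)\log(2m)} .\tag{1}$$
The main step in the paper is a covariance bound for repulsive Ising models without external field.

**Lemma 5 (Zero field).** *There are universal constants $w_0,C_0>0$ such that the following holds. Let $A\succeq0$ satisfy $w(A)\le w_0$, and let $\nu(t)\propto\exp(-\frac12t^{\mathsf T}At)$ on $\{-1,1\}^m$. Then*
$$\mathbf E_\nu\langle u,t\rangle^2\le(1+C_0a(A))\,|u|^2\qquad\text{for all }u\in\mathbb R^m .$$

The Fourier transform turns $\nu$ into a Gaussian measure weighted by $\prod_j\cos g_j$. If this weight were positive, the off-diagonal covariances would be those of a negative semidefinite matrix. The difficulty is that the total weight can be exponentially small, so the region where it changes sign cannot be discarded by a Gaussian tail bound. We compare that region directly with the central one, using the Prékopa–Leindler inequality.

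By (1) we may decrease $w_0$ so that $w(A)\le w_0$ implies $a(A)\le1$ and $C_0a(A)\le\frac12$. We then set $c_0:=\min\{w_0^2/4,\,1/(8C_0)\}$.

Lemma 5 extends to arbitrary fields and alphabets. Let $\Omega_1,\dots,\Omega_n$ be finite sets, with weights $p_j:\Omega_j\to(0,\infty)$ and features $\phi_j:\Omega_j\to\mathbb R^d$. Consider
$$\mu(x)\propto\prod_jp_j(x_j)\,\exp\Big(-\frac12\Big|\sum_j\phi_j(x_j)\Big|^2\Big).\tag{2}$$
Let $a$ and $w$ be the largest values of $a(A)$ and $w(A)$ as $A$ ranges over the Gram matrices of $(\phi_j(s_j)-\phi_j(s_j'))_{j\le n}$, with $s_j,s_j'\in\Omega_j$. They satisfy (1) with $m=n$.

We say that $\mu$ *tensorizes entropy with constant $K$* if, for $X\sim\mu$ and all $F>0$,
$$\operatorname{Ent}F\le K\sum_j\mathbf E\operatorname{Ent}(F\mid X_{V\setminus\{j\}}).$$

**Theorem 6 (Positive semidefinite interactions).** *Let $\mu$ be as in (2), with $w\le w_0$. For all functions $u_j:\Omega_j\to\mathbb R$,*
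$$\operatorname{Var}\sum_ju_j(X_j)\le(1+C_0a)\sum_j\operatorname{Var}u_j(X_j).\tag{3}$$
*Moreover, $\mu$ tensorizes entropy with constant $K=(en)^{2C_0a}$, and*
$$\tau(\varepsilon)\le\lceil\log(2n/\varepsilon)\rceil+\lceil K\log(10n^2/\varepsilon^2)\rceil.\tag{4}$$
*If $a\le c_0/\log n$, then the hypothesis $w\le w_0$ holds and $K\le2$.*

Inequality (3) is spectral independence in the sense of Anari, Liu and Oveis Gharan (2020). Since its constant is close to one, we can also add an attractive interaction.

**Theorem 7 (Repulsion and attraction).** *Let $f$ be quadratic. Suppose that $\beta H$ agrees off the diagonal with $P-A$, where $P,A\succeq0$, and that*
$$w(A)\le w_0,\qquad\theta:=\tfrac14(1+C_0a(A))\,\|P\|<1 .$$
*Then $\mu$ tensorizes entropy with constant $K=(en)^{2C_0a(A)}/(1-\theta)$, and (4) holds.*

For $A=0$ this is the condition of Eldan, Koehler and Zeitouni, since the $\pm1$ couplings are $\beta H/4$. Theorem 7 says that their condition is essentially unaffected by subtracting any positive semidefinite matrix with diagonal at most $c_0/\log n$, whatever its rank and norm.

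**Remark 8 (On entrywise criteria).** The criterion of Chen et al. (2025) bounds the top eigenvalue of $(e^{\beta H_{ij}}-1)_{ij}$. Take $\beta H_{ij}=-c\cos(2\pi(i-j)/n)$ for $i\ne j$, with $c$ small and a bounded modular part. The transformed matrix is circulant, and it has a positive eigenvalue of order $nc^2$ at frequency two. The criterion therefore needs $c=O(n^{-1/2})$. With the transform $\tanh$ in place of the exponential, frequency three forces $c=O(n^{-1/3})$. In this example Theorem 1 gives $O(\log n)$ sweeps for $c\le c_0/\log n$. Theorem 7 gives $n^{O(c)}\log n$ sweeps for small constant $c$, because $A$ has rank two and $w(A)\le\sqrt{2c}$.

## 4. Applications

### 4.1 Generalized graph cut

Let $L\succeq0$ be a similarity kernel on $V$ with $L_{ii}\le1$, let $h\in\mathbb R^n$, and set
$$f(S):=\sum_{i\in S}h_i-\sum_{i,j\in S}L_{ij}.$$
Conditions on row sums or on the operator norm require $\beta=O(1/\|L\|)$. This is $O(1/n)$ when a constant fraction of the items are similar to each other.

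**Corollary 9.** *If $\beta\le c_0/(2\log n)$, then (4) holds with $K=2$. If $L$ has rank $d$ and $\beta\le w_0^2/(2d)$, then (4) holds with $K=(en)^{4C_0\beta}$.*

### 4.2 Decomposable functions

Let $f(S):=\sum_{B\in\mathcal S}\varphi_B(|B\cap S|)$, where $\mathcal S\subseteq2^V$ and each $\varphi_B$ is a quadratic polynomial with $\varphi_B''=-c_B\le0$. The condition of Rebeschini and Karbasi for decomposable functions involves the number of elements that share a set with a given element. In the quadratic case this number plays no role.

**Corollary 10.** *If $\beta\max_i\sum_{B\ni i}c_B\le c_0/\log n$, then (4) holds with $K=2$.*

### 4.3 Repulsive particle systems

Let $k$ be a positive semidefinite kernel on a finite set $\Omega$ with $k(s,s)\le1$, and let $p>0$ be any weight on $\Omega$. Consider $n$ particles with law
$$\mu(x)\propto\prod_ip(x_i)\exp\Big(-\frac\beta2\sum_{i,j}k(x_i,x_j)\Big).$$
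For convex energies, functional inequalities uniform in $n$ have been studied in the mean-field scaling $\beta=O(1/n)$ (Chewi, Nitanda and Zhang, 2024, for Langevin dynamics). The following bounds allow interactions that are stronger by almost a factor $n$.

**Corollary 11.** *If $\beta\le c_0/(4\log n)$, then $\mu$ tensorizes entropy with constant $2$. If $\beta\le w_0^2/(4w(k)^2)$, it does so with constant $(en)^{8C_0\beta}$. In both cases (4) holds.*

## Appendix A. Fast mixing, proofs

We use three classical inequalities. Here $\gamma$ is the standard Gaussian measure on $\mathbb R^d$.

- *Prékopa–Leindler.* If $F_0,F_1,F_2\ge0$ are measurable and $F_0(\frac{\omega+\omega'}2)\ge\sqrt{F_1(\omega)F_2(\omega')}$ for all $\omega,\omega'$, then $(\int F_0)^2\ge\int F_1\int F_2$.
- *Hargé (2004).* If a probability measure $\rho$ has an even log-concave density with respect to $\gamma$, then $\int F\,d\rho\le\int F\,d\gamma$ for every convex $F$.
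- *Bakry and Émery (1985).* For a probability density $e^{-U}$ with $\nabla^2U\succeq\kappa I$, $\kappa>0$, and smooth $G>0$, we have $\operatorname{Ent}G\le\frac1{2\kappa}\mathbf E[|\nabla G|^2/G]$.

**Proof of Lemma 5.** Write $a=a(A)$ and $w=w(A)$. Assume $a>0$, $|u|=1$ and $w\le1/30$. Let $A$ be the Gram matrix of $v_1,\dots,v_m\in\mathbb R^d$, and put $g_j(\omega):=\langle v_j,\omega\rangle$. We have $e^{-t^{\mathsf T}At/2}=\int e^{i\sum_jt_jg_j}d\gamma$. Averaging over $t$ gives
$$Z_0:=2^{-m}\sum_te^{-t^{\mathsf T}At/2}=\int\prod_j\cos g_j\,d\gamma,\qquad Z_0\big(\mathbf E_\nu\langle u,t\rangle^2-1\big)=-\int Q\,d\gamma,\tag{5}$$
where
$$Q:=\sum_{i\ne j}u_iu_j\sin g_i\sin g_j\prod_{l\ne i,j}\cos g_l .$$

*Step 1: a positive majorant.* Define $\Psi$ on $[-\frac\pi2,\frac\pi2]$ by $\Psi(0)=\Psi'(0)=0$, with $\Psi''(r)=\cos^{-2}r$ for $|r|\le\frac\pi4$ and $\Psi''(r)=1$ otherwise. Set $\Psi:=+\infty$ outside this interval. On the interval, $1\le\Psi''\le\min\{2,\cos^{-2}r\}$. Hence
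$$e^{-\Psi(r)}\ge\max\{\cos r,\tfrac1{12}\}\ \text{ for }|r|\le\tfrac\pi2,\qquad e^{-\Psi(r)}=\cos r\ \text{ for }|r|\le\tfrac\pi4.\tag{6}$$

For $k\in\mathbb Z^m$, define the cell
$$D_k:=\{\omega:|g_j(\omega)-\pi k_j|\le\tfrac\pi2\text{ for all }j\}.$$
The cells are closed and convex, and they partition $\mathbb R^d$ up to a null set. On $D_k$ write $r_j:=g_j-\pi k_j$. Let
$$d\Lambda:=\prod_je^{-\Psi(r_j)}\,d\gamma,\qquad \Lambda_k:=\Lambda(D_k).$$

On $\mathbb R^{d+m}$ define $U(\omega,r):=\frac12|\omega|^2+\sum_j\Psi(r_j)+\frac d2\log(2\pi)$. For $z\in\mathbb R^m$ let $Y_z(\omega):=(\omega,g(\omega)-z)$. The restriction of $\Lambda$ to $D_k$ has Lebesgue density $e^{-U(Y_{\pi k})}$. The function $U$ is even and $U-\frac12|\cdot|^2$ is convex, so
$$U\Big(\frac{Y+Y'}2\Big)\le\frac{U(Y)+U(Y')}2-\frac{|Y-Y'|^2}8.\tag{7}$$

*Step 2: comparison with the central cell.* We claim that for every $z$ and every odd $L$-Lipschitz function $\Phi$ on $\mathbb R^{d+m}$,
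$$\int e^{-U(Y_z)+\Phi(Y_z)}\,d\omega\le e^{L^2/2}\Lambda_0.\tag{8}$$
Let $Y=Y_z(\omega)$ and $Y'=Y_z(\omega')$. Then $Y_0(\frac{\omega-\omega'}2)=\frac{Y-Y'}2$. Since $\Phi$ is odd,
$$\frac{\Phi(Y)+\Phi(Y')}2\le\frac L2|Y+Y'|\le\frac{L^2}2+\frac{|Y+Y'|^2}8 .$$
Put $F:=\exp(-U(Y_z)+\Phi(Y_z)-L^2/2)$. Applying (7) to $Y$ and $-Y'$ gives
$$e^{-U(Y_0((\omega-\omega')/2))}\ge\sqrt{F(\omega)F(\omega')}.$$
The Prékopa–Leindler inequality for $F(\cdot)$ and $F(-\,\cdot)$ yields (8).

For a nonempty cell, let $\omega_k$ minimize $|Y_{\pi k}|$ on $D_k$. Set $y_k:=Y_{\pi k}(\omega_k)=(\omega_k,r^k)$. By convexity, $\langle y_k,Y_{\pi k}\rangle\ge|y_k|^2$ on $D_k$. Taking $\Phi=\langle y_k,\cdot\rangle$ in (8), we obtain
$$\Lambda_k\le e^{-|y_k|^2/2}\Lambda_0.\tag{9}$$

*Step 3: summing over the cells.* We claim that the sum over nonempty cells satisfies
$$\sum_ke^{-0.45|y_k|^2}\le2.\tag{10}$$
The argument adapts the Gaussian shift proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991, Chapter 3).

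Let $B:=\{\omega:\max_j|g_j|\le0.1\}$ and $\gamma':=N(0,2I)$. Markov's inequality gives $\gamma'(B)\ge1-10\sqrt2\,w\ge\frac12$. Since $B$ is symmetric,
$$\gamma'(\omega_k+B)=e^{-|\omega_k|^2/4}\int_B\cosh(\langle\omega_k,\omega\rangle/2)\,d\gamma'\ge\tfrac12e^{-|\omega_k|^2/4}.$$
The left side of (10) is therefore at most
$$2\int\sum_k1_{\{\omega\in\omega_k+B\}}\prod_je^{-0.45(r^k_j)^2}\,d\gamma'(\omega).$$

Fix $\omega$. If $\omega\in\omega_k+B$, then for each $j$,
$$|g_j(\omega)-\pi k_j|\le\tfrac\pi2+0.1,\qquad|r_j^k|\ge|g_j(\omega)-\pi k_j|-0.1 .$$
The first inequality allows at most two values of $k_j$. If it allows two, both satisfy $|g_j(\omega)-\pi k_j|\ge\frac\pi2-0.1$. In that case $|r_j^k|\ge\frac\pi2-0.2$, and so $e^{-0.45(r_j^k)^2}<\frac12$. Thus, if $l$ coordinates allow two values, the integrand has at most $2^l$ nonzero terms, each at most $2^{-l}$. This proves (10).

*Step 4: concentration of $\Lambda$.* The probability measure $\rho:=\Lambda|_{D_0}/\Lambda_0$ has an even log-concave density with respect to $\gamma$. Hargé's inequality gives
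$$\int g_j^2\,d\rho\le a,\qquad\rho\big(\max_j|g_j|>\tfrac\pi8\big)\le\frac{8w}\pi\le\frac14.\tag{11}$$
Let $T(r):=\tan r$ for $|r|\le\frac\pi4$, and $T(r):=\operatorname{sign}r$ otherwise. The function $\Sigma(\omega,r):=\sum_ju_jT(r_j)$ is odd and $2$-Lipschitz. By (8) with $z=0$ and $\Phi=\pm\Sigma/2$, we have $\rho(|\Sigma|>6)\le2e^{1/2-3}\le\frac14$. Hence
$$G_0:=\{\omega:\max_j|g_j|\le\tfrac\pi8,\ |\Sigma|\le6\}$$
satisfies $\Lambda(G_0)\ge\Lambda_0/2$.

For $\omega\in D_k$, let $\delta(\omega)$ be the distance from $Y_{\pi k}(\omega)$ to the set $Y_0(G_0)$. Following Maurey (1991), we apply the Prékopa–Leindler inequality to
$$F_0=e^{-U(Y_{\pi k/2})},\qquad F_1=1_{D_k}e^{-U(Y_{\pi k})+\delta^2/4},\qquad F_2=1_{G_0}e^{-U(Y_0)}.$$
Its hypothesis follows from (7). Also $\int F_0\le\Lambda_0$, by (8) with $\Phi=0$. We conclude that $\int_{D_k}e^{\delta^2/4}d\Lambda\le2\Lambda_0$. Hölder's inequality, (9) and (10) now give
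$$\int e^{\delta^2/40}\,d\Lambda\le\sum_k(2\Lambda_0)^{0.1}\Lambda_k^{0.9}\le3\Lambda_0 .$$

Let $G:=\{\omega:\max_j|g_j|\le\frac\pi4\}\subseteq D_0$. Outside $G$ we have $\delta\ge\pi/(8\sqrt a)$, because $|v_j|\le\sqrt a$. Since $(1+\delta^2)e^{-\delta^2/40}\le C/\delta^2$, it follows that
$$\int_{G^c}(1+\delta^2)\,d\Lambda\le Ca\,\Lambda_0.\tag{12}$$

*Step 5: conclusion.* Let $O:=\{j:|r_j|>\frac\pi4\}$. The definition of $\delta$ gives $\frac\pi8\sqrt{|O|}\le\delta$ and $|\Sigma|\le6+2\delta$. Also $\sum_{j\in O}|u_j|\le\sqrt{|O|}$. Therefore $\Sigma':=\sum_{j\notin O}u_j\tan r_j$ satisfies $|\Sigma'|\le C(1+\delta)$.

Replacing $g$ by $r$ changes $Q$ only by a sign. Split the sum defining $Q$ according to whether $i$ and $j$ belong to $O$. By (6), $\cos r_l\le e^{-\Psi(r_l)}$ for all $l$, and $|\sin r_j|\le12e^{-\Psi(r_j)}$ for $j\in O$. This gives
$$|Q|\le\Big(1+\big(|\Sigma'|+12\sqrt{|O|}\big)^2\Big)\prod_le^{-\Psi(r_l)}\le C(1+\delta^2)\prod_le^{-\Psi(r_l)} .$$
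By (12), $\int_{G^c}|Q|\,d\gamma\le Ca\Lambda_0$.

On $G$ we have
$$-Q=\Big(\sum_ju_j^2\tan^2g_j-\Big(\sum_ju_j\tan g_j\Big)^2\Big)\prod_l\cos g_l\le2\sum_ju_j^2g_j^2\prod_l\cos g_l .$$
By (11), $-\int_GQ\,d\gamma\le2a\Lambda_0$.

Finally, (6) and (12) give $Z_0\ge\Lambda(G)-\Lambda(G^c)\ge(1-Ca)\Lambda_0$. By (1), this is at least $\Lambda_0/2$ when $w_0$ is small enough. Substituting these bounds in (5) proves the lemma. ∎

**Proof of Theorem 6.**

*Variance.* We remove the fields by the duplicate variable method of Percus (1975) and Lebowitz (1974). Let $X,X'$ be independent with law $\mu$, and condition on all the unordered pairs $\{X_j,X_j'\}=\{s_j,s_j'\}$. Let $J:=\{j:s_j\ne s_j'\}$. For $j\in J$, set $t_j=1$ if $X_j=s_j$ and $t_j=-1$ otherwise.

By the parallelogram law,
$$\Big|\sum_j\phi_j(X_j)\Big|^2+\Big|\sum_j\phi_j(X'_j)\Big|^2=\frac12\Big|\sum_j\big(\phi_j(s_j)+\phi_j(s_j')\big)\Big|^2+\Big|\sum_{j\in J}t_jv_j\Big|^2,$$
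where $v_j:=(\phi_j(s_j)-\phi_j(s_j'))/\sqrt2$. Neither the first term on the right nor the weights $p_j(X_j)p_j(X_j')$ depend on $t$. So the conditional law of $t$ is proportional to $\exp(-\frac12|\sum_{j\in J}t_jv_j|^2)$, and Lemma 5 applies to it. Hence
$$\operatorname{Var}\sum_ju_j(X_j)=\frac12\mathbf E\Big(\sum_{j\in J}t_j\big(u_j(s_j)-u_j(s_j')\big)\Big)^2\le\frac{1+C_0a}2\sum_j\mathbf E\big(u_j(X_j)-u_j(X'_j)\big)^2 ,$$
which is (3).

*Entropy.* This step is the entropic independence argument of Anari et al. (2022). Let $\eta:=C_0a\le\frac12$ and $\alpha:=1/(1+\eta)$. For positive functions $z_j$ on $\Omega_j$, define
$$\Gamma(z):=\log\mathbf E\prod_jz_j(X_j)^\alpha .$$
The second derivative of $\Gamma$ at $z$ in the direction $(z_ju_j)_j$ equals
$$\alpha^2\operatorname{Var}_z\sum_ju_j-\alpha\sum_j\mathbf E_zu_j^2,$$
where the subscript refers to the measure (2) with weights $p_jz_j^\alpha$. This is nonpositive, because (3) holds for all weights. So $\Gamma$ is concave, and its tangent at $z\equiv1$ gives $\Gamma(z)\le\alpha\sum_j(\mathbf Ez_j-1)$.

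Let $F>0$ have mean one, and take $z_j=\mathbf E[F\mid X_j]$. Then $\Gamma(z)\le0$, and the variational formula for entropy gives
$$\operatorname{Ent}F\ge\mathbf E\Big[F\,\alpha\sum_j\log z_j\Big]-\Gamma(z)\ge\alpha\sum_j\operatorname{Ent}\mathbf E[F\mid X_j].$$
By the chain rule, this is equivalent to
$$(n-1-\eta)\operatorname{Ent}F\le\sum_j\mathbf E\operatorname{Ent}(F\mid X_j).$$

Conditioning on $X_j$ gives a measure of the form (2) on $n-1$ sites, with new weights and no larger $a$ or $w$. If such measures tensorize entropy with constant $K_{n-1}$, the last inequality shows that $\mu$ does so with constant $K_{n-1}(n-1)/(n-1-\eta)$. Starting from $K_1=1$, induction gives the constant
$$\prod_{l=1}^{n-1}(1-\eta/l)^{-1}\le(en)^{2\eta}.$$

*Mixing.* By convexity of entropy and the chain rule,
$$\operatorname{Ent}\Big(\frac1n\sum_iT^{[i]}F\Big)\le\operatorname{Ent}F-\frac1n\sum_i\mathbf E\operatorname{Ent}(F\mid X_{V\setminus\{i\}})\le\Big(1-\frac1{Kn}\Big)\operatorname{Ent}F .$$
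Since the chain is reversible, each sweep multiplies the relative entropy with respect to $\mu$ by at most $e^{-1/K}$.

It remains to obtain a warm start. Changing the other coordinates changes the log-odds between any two values at site $j$ by at most $na\le5n$. Thus the single-site conditional probabilities satisfy
$$\max_z\mu(x_j\mid z)\le e^{5n}\min_z\mu(x_j\mid z).\tag{13}$$
After $\lceil\log(2n/\varepsilon)\rceil$ sweeps, every site has been updated with probability at least $1-\varepsilon/2$. Condition on a sequence of sites for which this holds. Looking at the last update of each site, the probability of ending at $x$ is at most
$$\prod_j\max_z\mu(x_j\mid z)\le e^{5n^2}\mu(x).$$
So the relative entropy is at most $5n^2$. A further $\lceil K\log(10n^2/\varepsilon^2)\rceil$ sweeps reduce it to at most $\varepsilon^2/2$, and Pinsker's inequality gives (4).

Finally, suppose $a\le c_0/\log n$. Then $w\le2\sqrt{c_0}\le w_0$ by (1), and $\log K\le5C_0c_0<\log2$. ∎

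**Proof of Theorem 7.** We use the Gaussian decomposition of Bauerschmidt and Bodineau (2019); see also Chen and Eldan (2022). Since $x_i^2=x_i$, we can write $\mu(x)\propto\mu_0(x)e^{x^{\mathsf T}Px/2}$, where $\mu_0(x)\propto e^{\langle h,x\rangle-x^{\mathsf T}Ax/2}$ for some $h$.

Let $X\sim\mu$, and let $Y$ be $P^{1/2}X$ plus an independent standard Gaussian vector. Given $Y=y$, the law of $X$ is
$$\mu_y(x)\propto\mu_0(x)e^{\langle y,P^{1/2}x\rangle}.$$
This has the form (2), with $a=a(A)$ and $w=w(A)$. By (3), the covariance of $P^{1/2}X$ under $\mu_y$ is at most $\theta I$, for every $y$. This has two consequences.

First, the Hessian of minus the log-density of $Y$ is $I-\operatorname{Cov}_{\mu_y}(P^{1/2}X)\succeq(1-\theta)I$.

Second, the centered log-moment generating function of $P^{1/2}X$ under $\mu_y$ is at most $\frac\theta2|\cdot|^2$. By the variational formula for entropy, a law at relative entropy $R$ from $\mu_y$ shifts the mean of $P^{1/2}X$ by at most $\sqrt{2\theta R}$. For $G(y):=\mathbf E[F\mid Y=y]$, the vector $\nabla G/G$ is exactly this shift for the law $F\mu_y/G(y)$. Hence
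$$|\nabla G|^2/G\le2\theta\operatorname{Ent}(F\mid Y=y).$$

The Bakry–Émery inequality now gives
$$\operatorname{Ent}F=\mathbf E\operatorname{Ent}(F\mid Y)+\operatorname{Ent}G\le\frac1{1-\theta}\mathbf E\operatorname{Ent}(F\mid Y).$$
Apply Theorem 6 to each $\mu_y$, and use that
$$\mathbf E\operatorname{Ent}(F\mid X_{V\setminus\{j\}},Y)\le\mathbf E\operatorname{Ent}(F\mid X_{V\setminus\{j\}}).$$
This gives the stated constant $K$. Since $|\beta H_{ij}|\le\|P\|+a(A)\le5$, the bound (13) holds, and (4) follows as before. ∎

**Proof of Theorem 1, part 1.** The matrix $A:=\beta(\lambda(f)I-H)$ is positive semidefinite, and $a(A)=\beta\lambda(f)\le c_0/\log n$. Write it as the Gram matrix of $v_1,\dots,v_n$. Then $\mu$ has the form (2) with $\phi_j(x_j)=x_jv_j$, and Theorem 6 applies. ∎

## Appendix B. Slow mixing and hardness, proofs

Both lower bounds use the following gadget, with $\beta=1$. Let $\ell\ge16$ be even and let $N:=\ell^2$. Take disjoint groups $V_0,\dots,V_N$ of $N$ elements each, and set
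$$t:=\frac{|S\cap V_0|-N/2}\ell,\qquad s_k:=|S\cap V_k|-N/2\quad(1\le k\le N).$$
For a convex function $U:\mathbb R\to\mathbb R$, let
$$f_U(S):=-\sum_{k=1}^NU(s_k+t).$$
This is a sum of concave functions of nonnegative modular functions, so it is submodular.

Let $b(s):=\binom N{N/2+s}/\binom N{N/2}\le1$. For $|s|\le N/2$ we have $b(s)=\prod_{i=1}^{|s|}\big(1-\frac{2i-1}{N/2+i}\big)$. It follows that $b(s)\ge1-2s^2/N$ for all integers $s$, and that $b(\ell t)\ge e^{-4t^2}$ for $|t|\le2$.

The total weight of the sets with a given value of $t$ is
$$\binom N{N/2}^{N+1}b(\ell t)\,R(t)^N,\qquad R(t):=\sum_{s\in\mathbb Z}b(s)e^{-U(s+t)}.$$
In terms of the $1$-periodic function $\Theta(t):=\sum_{s\in\mathbb Z}e^{-U(s+t)}$, we have
$$\Theta(t)-\frac2N\sum_{s\in\mathbb Z}s^2e^{-U(s+t)}\le R(t)\le\Theta(t).\tag{14}$$

Suppose that $t_0\in\{0,\frac12\}$, and that the levels $t_0$ and $t_0+1$ each weigh at least $B$ times the level $t_0+\frac12$. One of the events $\{t<t_0+\frac12\}$ and $\{t>t_0+\frac12\}$ has probability at most $\frac12$. The chain can leave it only through the level $t_0+\frac12$, so its bottleneck ratio is at most $1/B$. The bottleneck bound (Levin, Peres and Wilmer, 2009, Chapter 7) gives
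$$\tau(1/4)\ge B/(4n).\tag{15}$$

**Proof of Theorem 1, part 2.** Fix a rational $\alpha\in(0,\frac12)$ such that
$$2\pi^2(1+\alpha)^2\,\frac{2+\alpha}{1-\alpha}\le c_1 .$$
Let $c_*:=2\pi^2/((1-\alpha)\log N)$, and choose a rational $c\in[c_*,(1+\alpha)c_*]$. Take $U(z)=cz^2/2$ and put $q:=e^{-2\pi^2/c}$, so that $Nq\ge N^\alpha$. We assume that $N$ is large, and in particular that $c\le1$.

Poisson summation gives
$$\Theta(t)=\sqrt{2\pi/c}\,\Big(1+2\sum_{k\ge1}q^{k^2}\cos2\pi kt\Big).$$
Since $1-\cos2\pi t\ge8\operatorname{dist}(t,\mathbb Z)^2$ and $q\le\frac13$, we get
$$\Theta(t)\le\Theta(0)\big(1-8q\operatorname{dist}(t,\mathbb Z)^2\big).$$
Also $\Theta''(0)\le0$, which reads $\sum_{z\in\mathbb Z}z^2e^{-cz^2/2}\le\Theta(0)/c$. By (14), $R(t)\ge\Theta(0)(1-\frac4{cN})$ for $t\in\{0,1\}$. The normalized weight $W(t):=b(\ell t)(R(t)/\Theta(0))^N$ therefore satisfies
$$W(0),\,W(1)\ge e^{-4-8/c},\qquad W(t)\le\exp\big(-8N^\alpha\operatorname{dist}(t,\mathbb Z)^2\big).\tag{16}$$

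*Slow mixing.* As a polynomial in $x$, the function $-f_U$ is a convex quadratic. Its matrix $A$ of second derivatives has all diagonal entries equal to $c$. Since $H=\operatorname{diag}(A)-A$ and $n=N(N+1)\le N^{2+\alpha}$, we have $\lambda(f_U)\le c\le c_1/\log n$. By (16), the bound (15) holds with $B=\exp(2N^\alpha-4-8/c)$. This gives $\tau(1/4)\ge\exp(n^{\alpha/6})$ for large $N$.

*Hardness.* We reduce from positive 1-in-3 SAT, which is NP-complete (Schaefer, 1978). Consider an instance with $p$ variables. Let $r$ be a sufficiently large integer that bounds both $p$ and the number of clauses. Set
$$\ell:=2r^{\lceil8/\alpha\rceil},\qquad\kappa:=\lceil N^{\alpha/2}\rceil\ge r^8 .$$
Use one gadget for each variable $i$, with level $t_i$. Let $f$ be the sum of the $p$ gadget functions minus $\kappa\,Q(t_1,\dots,t_p)$, where
$$Q(t):=\sum_{\text{clauses }\{i,j,k\}}(t_i+t_j+t_k-1)^2+\sum_it_i(t_i-1).$$

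The construction takes polynomial time, and $n=pN(N+1)\le N^{2+\alpha}$. The matrix of second derivatives of $-f$ is positive semidefinite and has nonnegative entries. Its diagonal is at most $c+4\kappa r/N\le(1+\alpha)c$. So $f$ is submodular and $\lambda(f)\le c_1/\log n$.

Up to an explicit factor, which can be approximated within a factor $2$ in polynomial time, the partition function equals
$$\widetilde Z=\sum_{t_1,\dots,t_p}e^{-\kappa Q(t)}\prod_iW(t_i).$$
If the instance is satisfiable, then $Q$ vanishes at a point of $\{0,1\}^p$. By (16), $\widetilde Z\ge e^{-r(4+8/c)}$.

Suppose that the instance is unsatisfiable, and put $\delta:=1/(8r)$. We show that every term of $\widetilde Z$ is at most $e^{-\kappa/2}$.

- Suppose every $t_i$ is within $\delta$ of an integer. Then $t_i(t_i-1)\ge-\delta$ for all $i$. Either some nearest integer is outside $\{0,1\}$, in which case $t_i(t_i-1)\ge1$, or some clause contributes at least $(1-3\delta)^2$. In both cases $Q(t)\ge(1-3\delta)^2-r\delta\ge\frac12$.
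- Otherwise, use $Q\ge-r/4$, the bound (16), and $N^\alpha\ge\kappa^2/4\ge\kappa r^8/4$. The term is at most $\exp(\kappa r/4-\kappa r^6/32)\le e^{-\kappa/2}$.

Hence $\widetilde Z\le(N+1)^re^{-\kappa/2}$. For large $r$, the bounds in the two cases differ by a factor of at least $e^{\kappa/3}$, and $\kappa\ge n^{\alpha/5}$. The result follows with $\zeta=\alpha/6$. ∎

**Proof of Theorem 2.** We perturb the quadratic $U$ so as to enlarge the oscillation of $\Theta$ while keeping the top eigenvalue small. Let $M$ be a large integer.

*Step 1: the perturbation.* Fix a smooth even function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let
$$\varrho(z):=\big(M+\sqrt{1+z^2}\big)\psi(z/M).$$
Then $0\le\varrho\le CM$, $|\varrho'|\le C$ and $\varrho''\ge-C/M$. Thus $(\varrho^2)''\ge-C$ everywhere. On $[-5,5]$ we have $\varrho\ge M$ and $\varrho''=(1+z^2)^{-3/2}$, so $(\varrho^2)''\ge M/C$ there.

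Let $p(z):=\varrho(z)^2-m\,\psi(z/M^3)$, with $m\in[0,C]$ chosen so that $\int p=0$. Let $W_0$ satisfy $W_0^{(4)}=p$, with its value and first three derivatives zero at the origin. As $p$ is even and has integral zero, $W_0'''$ vanishes outside $[-2M^3,2M^3]$. Put
$$W_\pm(z):=W_0(z)\pm\epsilon M\psi(8z),$$
where $\epsilon\in(0,1)$ is a constant chosen below. Then $|W_\pm'''|\le CM^3$ and $|W_\pm''|\le CM^6$.

*Step 2: a one-dimensional inequality.* Let $\nabla_+W(z):=W(z+1)-W(z)$, $\nabla_-W(z):=W(z)-W(z-1)$ and $\partial W:=W'$. For $v=(v_+,v_-,v_0)\in\mathbb R^3$, set
$$D_v:=v_+\nabla_++v_-\nabla_-+v_0\partial,\qquad\sigma:=v_++v_-+v_0 .$$
We claim that, for all $z$,
$$D_v^2W_\pm(z)\ge-C|v|^2-CM^{12}\sigma^2.\tag{17}$$

Suppose first that $\sigma=0$, and let $y:=(v_+-v_-)/2$. Then
$$D_v=y(\nabla_+-\nabla_-)-v_0\Big(\frac{\nabla_++\nabla_-}2-\partial\Big).$$
By Taylor's formula, $(\nabla_+-\nabla_-)W(z)$ is a weighted average of $W''$ over $[z-1,z+1]$. The second operator in parentheses gives one sixth of a weighted average of $W'''$ over the same interval. Hence
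$$D_v^2W(z)=y^2\langle W^{(4)}\rangle-\frac{yv_0}3\langle W^{(5)}\rangle+\frac{v_0^2}{36}\langle W^{(6)}\rangle,$$
where each bracket is a weighted average over $[z-2,z+2]$.

For $W=W_0$, the first bracket is at least $\varrho(z)^2/2-C$. The second is at most $C(\varrho(z)+1)$ in absolute value. The third is at least $(M/C)1_{\{|z|\le3\}}-C$. Absorbing the cross term into the first and last terms, we get
$$D_v^2W_0(z)\ge\frac MC(y^2+v_0^2)1_{\{|z|\le3\}}-C|v|^2 .$$
The term $\pm\epsilon M\psi(8z)$ changes this by at most $C\epsilon M(y^2+v_0^2)1_{\{|z|\le3\}}$. Choosing $\epsilon$ small proves (17) for $\sigma=0$.

For general $v$, apply this to $v-(0,0,\sigma)$. All coefficients of the quadratic form $v\mapsto D_v^2W_\pm(z)$ are averages of $W_\pm''$. The error is therefore at most $CM^6|\sigma||v|\le C|v|^2+CM^{12}\sigma^2$, which proves (17).

*Step 3: the Hessian.* Take $\ell:=2M^7$, $c:=M^{-1/3}$ and
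$$U_\pm(z):=c\Big(\frac{z^2}2+\frac{W_\pm(z)}N\Big).$$
Let $U$ be either of these functions. Since $N=4M^{14}$, for large $M$ we have $c/2\le U''\le2c$. Moreover $D_v^2(z^2/2)=\sigma^2$, so (17) gives $D_v^2U\ge-Cc|v|^2/N$.

Fix $S$ and put $z_k:=s_k+t$. To each element $i$ and each $k\ge1$, attach an operator $D_i^k$ as follows.

- If $i\in V_k$, it is $\nabla_+$ when $i\notin S$ and $\nabla_-$ when $i\in S$.
- If $i\in V_0$, it is the corresponding forward or backward difference with step $1/\ell$.
- Otherwise it is zero.

For $i\ne j$ we have $-H(S)_{ij}=\sum_kD_i^kD_j^kU(z_k)$. Also $\sum_k(D_i^k)^2U(z_k)\le2c$ for every $i$. Thus, for $\xi\in\mathbb R^n$,
$$-\xi^{\mathsf T}H(S)\xi\ge\sum_{k=1}^N\Big(\sum_i\xi_iD_i^k\Big)^2U(z_k)-2c|\xi|^2 .$$

In the $k$-th term, replace $D_i^k$ by $\partial/\ell$ for every $i\in V_0$. The term becomes $D_v^2U(z_k)$, for a vector $v$ with
$$v_+^2+v_-^2\le N|\xi_{V_k}|^2,\qquad|v_0|\le\ell^{-1}\sum_{i\in V_0}|\xi_i|\le|\xi_{V_0}| .$$
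The replacement changes the term by at most
$$C\ell^{-1}\sup|U'''|\,\big(v_+^2+v_-^2+|\xi_{V_0}|^2\big),$$
and $\ell^{-1}\sup|U'''|\le Cc/N$. So the $k$-th term is at least $-Cc\,(|\xi_{V_k}|^2+|\xi_{V_0}|^2/N)$. Summing over $k$ gives $\lambda(f_U)\le CM^{-1/3}$.

*Step 4: the bottleneck.* The functions $U_+$ and $U_-$ agree at all half-integers and all nonzero integers, and $U_\pm(0)=\pm c\epsilon M/N$. Therefore
$$\Theta_+(\tfrac12)=\Theta_-(\tfrac12),\qquad\Theta_-(0)-\Theta_+(0)\ge2c\epsilon M/N .$$
For one of the two signs it follows that $|\Theta(0)-\Theta(\frac12)|\ge\epsilon M^{2/3}/N$. Fix that sign, and let $t_0\in\{0,\frac12\}$ be the point where $\Theta$ is larger.

Since $U(z)\ge cz^2/4-1$, for $|t|\le2$ we have
$$\Theta(t)\le CM^{1/6},\qquad\sum_ss^2e^{-U(s+t)}\le CM^{1/2}.$$
By (14) and periodicity, for $t\in\{t_0,t_0+1\}$ and large $M$,
$$\frac{R(t)}{R(t_0+\frac12)}\ge1+\frac{\epsilon M^{2/3}-CM^{1/2}}{CM^{1/6}N}\ge1+\frac{\sqrt M}{CN}.$$
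Also $b(\ell t)\ge e^{-9}$ at these two levels. So (15) holds with $B=\exp(\sqrt M/C-9)$. As $n=N(N+1)\le CM^{28}$, both bounds in the theorem hold for large $M$. ∎

## Appendix C. Applications, proofs

**Proof of Corollary 9.** Off the diagonal, $\beta H=-A$ with $A:=2\beta L$, and $a(A)\le2\beta$. Thus $\beta\lambda(f)\le2\beta$, and the first claim follows from Theorem 1. If $L$ has rank $d$, then $A$ is the Gram matrix of vectors in $\mathbb R^d$ of length at most $\sqrt{2\beta}$. So $w(A)\le\sqrt{2\beta d}\le w_0$, and Theorem 7 applies with $P=0$. ∎

**Proof of Corollary 10.** We have $H=\operatorname{diag}(A)-A$ with $A:=\sum_Bc_B1_B1_B^{\mathsf T}\succeq0$. Hence $\lambda(f)\le\max_i\sum_{B\ni i}c_B$, and Theorem 1 applies. ∎

**Proof of Corollary 11.** Write $\beta k(s,s')=\langle\phi(s),\phi(s')\rangle$. Then $\mu$ has the form (2) with $\phi_j=\phi$ for every $j$. We have $a\le4\beta$ and $w\le2\sqrt\beta\,w(k)$, so both claims follow from Theorem 6. ∎
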